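\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Er}{{\mathcal E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Two-Point Sharpness for Variational Inequalities]{Finite Termination and Two-Point Sharpness for Monotone Lipschitz Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Variational inequalities; Weak sharp solutions; Finite termination; Oracle complexity; Modulus of continuity; Semidefinite programming.}

\subjclass[2020]{49J40; 90C33; 90C60; 47H05; 90C22}

\begin{abstract}
We study what can be learned about a solution $x^*$ of a monotone Lipschitz variational inequality in a Hilbert space from a bounded number of evaluations of its mapping $F$. The object sought may be any Hilbert space valued function of the pair $(x^*,F(x^*))$, this pair may be subject to any prior restriction, and only evaluations of $F$ are counted. We bound the best possible error by a modulus of continuity which compares two candidate pairs and does not involve $F$. If the problem has sufficiently many unconstrained variables, the bound is optimal up to absolute constants in the modulus and in its arguments. If it has infinitely many, we obtain a necessary and sufficient condition for exact termination within a bounded number of evaluations. A parallel result is proved for gradients of convex functions. As an application, an explicit projection method finds the rank of a strictly complementary solution of a semidefinite program with at most $4R^2/\delta^2+1$ evaluations, where $R$ bounds the initial distance to that solution and $\delta$ is a lower bound for its complementarity margin. No error bound is needed, and the order $R^2/\delta^2$ is optimal when enough free variables are allowed.
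\end{abstract}

\maketitle


\section{Introduction}

Burke and Ferris \cite{BF93} developed the theory of weak sharp minima, and Marcotte and Zhu \cite{MZ98} carried it over to the variational inequality problem (in short, VIP). The main use of weak sharpness is that it turns convergence into termination. Matsushita and Xu \cite{MX14} proved this for the proximal point method in Hilbert spaces. Al-Homidan, Ansari and Nguyen \cite{AAN17} characterized weak sharpness by inequalities which involve no gap function. They used these inequalities to bound in advance the number of iterations of the proximal point and gradient projection methods. Trinh, Vinh and Vuong \cite{TVV22} gave such bounds for extragradient methods.

Many problems are not weakly sharp. For instance, a unique solution is never weakly sharp if some variable is unconstrained, as the multiplier of an equality constraint is. One may still hope to obtain part of the answer after finitely many steps, such as the active constraints \cite{BM88} or the rank of a solution. Explicit bounds for active constraints were given by Nutini, Schmidt and Hare \cite{NSH19} for strongly convex problems, by Lu and Yang \cite{LY23} and Xiong \cite{X24} for linear programs, and by D\'{\i}az, Izquierdo Lehmann, Lu and Yang \cite{DILY26} for convex programs. Each of these bounds contains a modulus of strong convexity, an error bound constant or a matrix condition number.

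In this paper, we ask which information about a solution can be obtained from a given number of evaluations of $F$, when $F$ is only known to be monotone and Lipschitz with constant $L$. The answer is expressed through the number
$$\rho\big((x,s),(x',s')\big)=\la s,x'-x\ra+\la s',x-x'\ra,$$
where $(x,s)$ and $(x',s')$ are two candidates for the pair $(x^*,F(x^*))$. Each of its two terms has the form which is bounded from below in \cite{AAN17}.

Let $\varphi$ be any Hilbert space valued function on any set of candidates. Let $\omega(t,r)$ be the largest change of $\varphi$ between two candidates with $\rho\le t$, localized at the scale $r$ as in Definition \ref{DEF2}. Let $\Er_N(R)$ be the least worst-case error with which a deterministic method can find $\varphi(x^*,F(x^*))$ from $N$ evaluations, starting within distance $R$ of $x^*$. Our main result is that, for $N\ge2$,
\begin{equation}\label{MAIN}
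\frac12\,\omega\left(\frac{LR^2}{4N},\frac R3\right)\le \Er_N(R)\le 2\,\omega\left(\frac{28LR^2}{N},R\right).
\end{equation}
The upper bound holds for every closed convex feasible set. The lower bound holds when there are at least $4N+3$ unconstrained variables on which $\varphi$ and its domain do not depend. In that case, the whole problem is no harder, up to constants, than its hardest subproblem with two candidates. With infinitely many such variables, randomization changes only the constants, and $\varphi$ can be found exactly within a bounded number of evaluations, for every $R$, if and only if $\rho$ stays away from zero, at every scale, between candidates with different values.

The general method behind (\ref{MAIN}) is economical in evaluations of $F$, but its other operations may be expensive. For linear and semidefinite programs it has an explicit form. There it identifies the support or the rank of a strictly complementary solution in a number of steps which depends only on the ratio of the initial distance to the complementarity margin. We also prove the analogue of (\ref{MAIN}) for gradients of convex functions, in which $N^2$ takes the place of $N$ and $\rho$ has one more term.


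\section{Preliminaries}

Let $X$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $N_X(x)$ for the normal cone to $X$ at $x$ and $P_X$ for the projection onto $X$. The projection is firmly nonexpansive, that is,
\begin{equation}\label{FNE}
\|P_X(z)-P_X(z')\|^2\le\la P_X(z)-P_X(z'),z-z'\ra,\quad\text{for all } z,z'\in H.
\end{equation}
A mapping $F:X\to H$ is \textit{monotone} if $\la F(x)-F(y),x-y\ra\ge0$ for all $x,y\in X$. A point $x^*\in X$ solves the VIP if
$$\la F(x^*),x-x^*\ra\ge0,\quad\text{for all } x\in X.$$
Equivalently, the pair $w^*=(x^*,F(x^*))$ belongs to the set
$$\G:=\{(x,s)\in X\times H: -s\in N_X(x)\},$$
which depends only on $X$. For $w=(x,s)$ and $w'=(x',s')$ in $\G$, we put
$$\rho(w,w'):=\la s,x'-x\ra+\la s',x-x'\ra\ge0.$$
Note that $\rho$ vanishes between any two solution pairs of one monotone VIP.

A \textit{quantity} is a mapping $\varphi:D\to E$, where $D$ is a nonempty subset of $\G$ and $E$ is a real Hilbert space. The set $D$ expresses what is known beforehand about $w^*$, and $\varphi(w^*)$ is what we want to find. No convexity or continuity is assumed. Values in an arbitrary set $J$, such as ranks or faces, are included by identifying $J$ with the unit vectors of $\ell^2(J)$. Throughout, we fix a starting point $x_1\in X$ and a constant $L>0$.

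\begin{Definition}\label{DEF1}
Let $\varphi:D\to E$ be a quantity and $R>0$.
\begin{itemize}
\item[(a)] An instance of radius $R$ is a monotone $L$-Lipschitz mapping $F:X\to H$ together with a point $x^*$ such that $\|x^*-x_1\|\le R$ and $w^*=(x^*,F(x^*))\in D$.
\item[(b)] A method knows $X$, $D$, $\varphi$, $x_1$, $L$ and $R$. It evaluates $F$ at points of $X$, each chosen in the light of the earlier answers, and returns an element of $E$. Its error is the distance from this element to $\varphi(w^*)$.
\item[(c)] $\Er_N(R)$ is the infimum, over deterministic methods with at most $N$ evaluations, of the supremum of the error over the instances of radius $R$.
\item[(d)] $N^*(R)$ is the least $N$ for which such a method has error zero on all these instances.
\end{itemize}
\end{Definition}

\begin{Definition}\label{DEF2}
Two pairs $w=(x,s)$ and $w'=(x',s')$ in $D$ are $r$-admissible if
$$\|x-x_1\|\le r,\qquad \|x'-x_1\|\le r,\qquad \|s-s'\|\le 2Lr.$$
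With $w,w'$ ranging over the $r$-admissible pairs, we define
\begin{align*}
\omega(t,r)&:=\sup\{\|\varphi(w)-\varphi(w')\|:\rho(w,w')\le t\},\\
\Delta(r)&:=\inf\{\rho(w,w'):\varphi(w)\ne\varphi(w')\}.
\end{align*}
\end{Definition}

We use the conventions $\sup\emptyset=0$, $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

\begin{Definition}
A closed subspace $Z$ of $H$ is free if $X+Z=X$ and, for all $(x,s)\in D$ and $\zeta\in Z$,
$$(x+\zeta,s)\in D\quad\text{and}\quad\varphi(x+\zeta,s)=\varphi(x,s).$$
\end{Definition}


\section{Two-Point Sharpness}

For a unique solution, the characterization of weak sharpness in \cite[Theorem 3.1]{AAN17} reads $\la F(x^*),y-x^*\ra\ge\alpha\|y-x^*\|$ for all $y\in X$. Any two pairs with this property satisfy $\rho(w,w')\ge2\alpha\|x-x'\|$. We keep only a lower bound for $\rho$, and let it control an arbitrary quantity.

For $\varepsilon\ge0$, we say that a quantity $\psi:D\to E$ is \textit{$\varepsilon$-sharp} if
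\begin{equation}\label{SH}
\|\psi(w)-\psi(w')\|^2\le\rho(w,w')+2\varepsilon,\quad\text{for all } w,w'\in D.
\end{equation}

The analysis of projection methods rests on the fact that $y=P_X(z)$ satisfies $\la z-y+\gamma s,y-x\ra\ge0$ for all $(x,s)\in\G$ and $\gamma>0$. The next result replaces the projection by a step which also produces an estimate $p$ of $\psi$. The error of this estimate appears as a gain in the same inequality.

\begin{Theorem}\label{TH1}
Let $\psi:D\to E$ be a quantity and $\gamma>0$.
\begin{itemize}
\item[{\rm (a)}] If $\psi$ is $\varepsilon$-sharp, then for each $z\in H$ there is $(y,p)\in X\times E$ such that
\begin{equation}\label{Q}
\gamma\left(\|p-\psi(w)\|^2-\varepsilon\right)\le\la z-y+\gamma s,y-x\ra,\quad\text{for all } w=(x,s)\in D.
\end{equation}
\item[{\rm (b)}] Conversely, if (\ref{Q}) with $\varepsilon=0$ has a solution for each $z\in H$, then $\psi$ is $0$-sharp.
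\end{itemize}
\end{Theorem}

\begin{proof}
(a)\ For $w=(x,s)\in D$, put $v_w=(x,\sqrt\gamma\,\psi(w))$ and $c_w=x-\gamma s-z$. In terms of $v=(y,\sqrt\gamma\,p)$, the inequality in (\ref{Q}) is
$$g_w(v):=\|v-v_w\|^2+\la c_w,y-x\ra\le\gamma\varepsilon.$$
Its solutions in $X\times E$ form a bounded closed convex set, which is weakly compact. It is therefore enough to solve finitely many of these inequalities, say those of $w_i=(\xi_i,s_i)$, $i=1,\dots,m$. We write $v_i$, $c_i$ and $g_i$ for the corresponding objects.

For $\lambda$ in the unit simplex of $\R^m$, let $v(\lambda)=\sum_i\lambda_iv_i\in X\times E$. The mapping $\lambda\mapsto(-g_i(v(\lambda)))_{i=1}^m$ is continuous. Hence its variational inequality on the simplex has a solution $\lambda$ (see, e.g., \cite{FP03}). This means that
$$g_i(v(\lambda))\le\sum_j\lambda_jg_j(v(\lambda)),\quad i=1,\dots,m.$$
Since $\la c_i-c_j,\xi_i-\xi_j\ra=\|\xi_i-\xi_j\|^2+\gamma\rho(w_i,w_j)$, we get from (\ref{SH}) that
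\begin{align*}
\sum_j\lambda_jg_j(v(\lambda))
&=\frac12\sum_{i,j}\lambda_i\lambda_j\left(\|v_i-v_j\|^2-\la c_i-c_j,\xi_i-\xi_j\ra\right)\\
&=\frac\gamma2\sum_{i,j}\lambda_i\lambda_j\left(\|\psi(w_i)-\psi(w_j)\|^2-\rho(w_i,w_j)\right)\le\gamma\varepsilon.
\end{align*}
Thus $v(\lambda)$ solves all $m$ inequalities.

(b)\ Let $w'=(x',s')\in D$ and take $z=x'-\gamma s'$. For $w=w'$, (\ref{Q}) gives $\gamma\|p-\psi(w')\|^2\le-\|y-x'\|^2$. So $y=x'$ and $p=\psi(w')$. For an arbitrary $w\in D$, (\ref{Q}) then becomes $\|\psi(w')-\psi(w)\|^2\le\rho(w,w')$.
\end{proof}

We denote by $Q_\gamma(z)$ any fixed choice of a solution $(y,p)\in X\times E$ of (\ref{Q}), for example the one of least norm. Finding it requires no evaluation of $F$.

\begin{Remark}
The proof of (a) follows the extension argument of Debrunner and Flor \cite{DF64}. For $\varepsilon=0$, it amounts to extending the firmly nonexpansive mapping
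$$(x-\gamma s,0)\mapsto(x,\sqrt\gamma\,\psi(x,s))$$
on $H\times E$, a form of Kirszbraun's theorem; see Bauschke \cite{B07}. What we add is the use of extra coordinates of the projection to carry the quantity sought.
\end{Remark}

A general quantity need not be sharp. However, it can be encoded in a sharp one as soon as its modulus is known at a single value of $t$.

\begin{Theorem}\label{TH2}
Let $\varphi:D\to E$ be a quantity, $t>0$ and $0\le\omega<\infty$. Assume that $\|\varphi(w)-\varphi(w')\|\le\omega$ whenever $w,w'\in D$ and $\rho(w,w')\le t$. Then there is a $(t/12)$-sharp quantity $\psi:D\to E'$ such that, for all $p\in E'$ and $w,w'\in D$,
\begin{equation}\label{DEC}
\max\left\{\|p-\psi(w)\|^2,\|p-\psi(w')\|^2\right\}\le\frac{5t}{42}
\quad\Rightarrow\quad\|\varphi(w)-\varphi(w')\|\le2\omega.
\end{equation}
\end{Theorem}

\begin{proof}
Let $\omega>0$. By a theorem of Schoenberg \cite{S38}, Gaussian kernels on a Hilbert space are positive definite. So there are a Hilbert space $E'$ and a mapping $\Phi:E\to E'$ with
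$$\la\Phi(u),\Phi(u')\ra=\exp\left(-\frac{\|u-u'\|^2}{6\omega^2}\right).$$
Put $\psi=\sqrt{t/2}\,\Phi\circ\varphi$. Then
\begin{equation}\label{KER}
\|\psi(w)-\psi(w')\|^2=t\left(1-\exp\left(-\frac{\|\varphi(w)-\varphi(w')\|^2}{6\omega^2}\right)\right).
\end{equation}
This is at most $t/6$ if $\rho(w,w')\le t$, and it is at most $t<\rho(w,w')$ otherwise. Hence $\psi$ is $(t/12)$-sharp. The hypothesis of (\ref{DEC}) gives
$$\|\psi(w)-\psi(w')\|^2\le\frac{10t}{21}<t\left(1-e^{-2/3}\right),$$
and then (\ref{KER}) gives $\|\varphi(w)-\varphi(w')\|^2\le4\omega^2$.

If $\omega=0$, let $\Phi$ send the points of $E$ to the unit vectors of $\ell^2(E)$. Then $\|\psi(w)-\psi(w')\|^2$ equals $0$ if $\varphi(w)=\varphi(w')$ and equals $t$ otherwise. Both assertions follow as before.
\end{proof}


\section{Finite Termination Property}

We begin this section with an abstract estimate for sharp quantities and deduce the upper bound in (\ref{MAIN}). We then prove the lower bound and characterize finite termination. Finally, we treat gradient mappings, and linear and semidefinite programs.

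We insert $Q_\gamma$ into the forward-backward-forward method of Tseng \cite{T00}. With $\gamma=1/L$, let
\begin{equation}\label{FBF}
\begin{aligned}
(y_k,p_k)&=Q_\gamma\big(x_k-\gamma F(x_k)\big),\\
x_{k+1}&=P_X\big(y_k-\gamma(F(y_k)-F(x_k))\big),\qquad k=1,2,\dots
\end{aligned}
\end{equation}
The vectors $p_1,\dots,p_K$ are obtained from $2K-1$ evaluations of $F$.

\begin{Theorem}\label{TH3}
Let $\psi:D\to E$ be $\varepsilon$-sharp and let $(F,x^*)$ be an instance of radius $R$. Then the sequence generated by (\ref{FBF}) satisfies
\begin{equation}\label{SUM}
\sum_{k=1}^K\|p_k-\psi(w^*)\|^2\le K\varepsilon+\frac{LR^2}{2},\quad\text{for all } K\ge1.
\end{equation}
In particular, the mean $\bar p_K=(p_1+\dots+p_K)/K$ satisfies
\begin{equation}\label{AVG}
\|\bar p_K-\psi(w^*)\|^2\le\varepsilon+\frac{LR^2}{2K}.
\end{equation}
\end{Theorem}

\begin{proof}
Put $z_k=x_k-\gamma F(x_k)$ and $u_k=y_k-\gamma(F(y_k)-F(x_k))$. Then
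$$x_k-u_k=z_k-y_k+\gamma F(y_k)\quad\text{and}\quad\|u_k-y_k\|\le\|x_k-y_k\|.$$
By (\ref{Q}) and the monotonicity of $F$, we have
\begin{align*}
2\gamma\left(\|p_k-\psi(w^*)\|^2-\varepsilon\right)
&\le2\la z_k-y_k+\gamma F(x^*),y_k-x^*\ra\\
&\le2\la x_k-u_k,y_k-x^*\ra\\
&=\|x_k-x^*\|^2-\|u_k-x^*\|^2-\|x_k-y_k\|^2+\|u_k-y_k\|^2\\
&\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2.
\end{align*}
Summation over $k$ gives (\ref{SUM}), and the convexity of the squared norm gives (\ref{AVG}).
\end{proof}

\begin{Theorem}\label{TH4}
For every quantity $\varphi$, every $R>0$ and every $N\ge1$,
$$\Er_N(R)\le2\,\omega\left(\frac{28LR^2}{N},R\right)\quad\text{and}\quad N^*(R)\le\frac{4LR^2}{\Delta(R)}+1.$$
\end{Theorem}

\begin{proof}
We evaluate $F(x_1)$, which is also the first evaluation in (\ref{FBF}), and replace $D$ by
$$D'=\{(x,s)\in D:\|x-x_1\|\le R,\ \|s-F(x_1)\|\le LR\}.$$
Then $w^*\in D'$, and any two elements of $D'$ are $R$-admissible.

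Let $t=28LR^2/N$. We may assume that $\omega=\omega(t,R)$ is finite. Apply Theorem \ref{TH2} on $D'$, and run (\ref{FBF}) for the resulting $\psi$ with $K=\lceil N/2\rceil$. This takes at most $N$ evaluations. By (\ref{AVG}),
$$\|\bar p_K-\psi(w^*)\|^2\le\frac t{12}+\frac t{28}=\frac{5t}{42}.$$
The method chooses any $w\in D'$ with $\|\bar p_K-\psi(w)\|^2\le5t/42$ and returns $\varphi(w)$. By (\ref{DEC}), its error is at most $2\omega$.

For the second estimate, let $\Delta=\Delta(R)$. There is nothing to prove if $\Delta=0$, and $\varphi$ is constant on $D'$ if $\Delta=\infty$. Otherwise, let $\psi(w)$ be $\sqrt{\Delta/2}$ times the unit vector of $\ell^2(E)$ indexed by $\varphi(w)$. Distinct values of $\psi$ are at distance $\sqrt\Delta$, so $\psi$ is $0$-sharp on $D'$. For $K=\lfloor2LR^2/\Delta\rfloor+1$, (\ref{AVG}) gives $\|\bar p_K-\psi(w^*)\|<\sqrt\Delta/2$. Thus $\psi(w^*)$ is the unique value of $\psi$ nearest to $\bar p_K$, and it determines $\varphi(w^*)$.
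\end{proof}

\subsection{Lower Bounds}

Let $Z$ be a free subspace and let $w_\pm=(x_\pm,s_\pm)$ be $r$-admissible. We shall construct two instances with the values $\varphi(w_+)$ and $\varphi(w_-)$ which are hard to tell apart.

Since $X+Z=X$, we have $s_\pm\perp Z$. Translating $x_\pm$ along $Z$, we may assume that $x_\pm-x_1\perp Z$. This preserves admissibility, the values $\varphi(w_\pm)$ and the number $\rho=\rho(w_+,w_-)$. We write
$$x_\pm=\bar x\pm a,\qquad s_\pm=\bar s\mp b.$$
Then $a,b\perp Z$, $\|b\|\le Lr$ and $\rho=4\la a,b\ra$. Multiplying $F$, $L$ and all vectors $s$ by one positive constant does not change the statements below, so we may normalize $L$.

Given $\mu>0$, we put
$$\beta=\max\{2\|b\|,\mu\},\qquad g=\frac{2b}{\beta},\qquad\theta=\frac\mu\beta.$$
A \textit{chain} of length $m\ge1$ is an orthonormal system $v_0,u_1,v_1,\dots,u_m,v_m$ in $Z$. It defines linear operators $A$ and $B=A-A^*$ on $H$ by
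$$2Aq=\la g-\theta u_1,q\ra v_0+\sum_{i=1}^{m-1}\la u_i-u_{i+1},q\ra v_i+\la u_m,q\ra v_m.$$
The operator $2A$ is a difference of two operators of norm at most $1$, so $\|A\|\le1$. Moreover, $A$ maps into the span of the $v_i$ and vanishes on this span. Hence $B$ is skew and $\|B\|\le1$. For
$$\lambda=\beta v_0+\mu\sum_{i=1}^mv_i\quad\text{and}\quad\eta=\sum_{i=1}^m\eta_iu_i,$$
a direct computation gives
\begin{equation}\label{ID1}
A^*\lambda=b,\qquad 2A(a+\eta)=\frac{\rho/2-\mu\eta_1}{\beta}\,v_0+\sum_{i=1}^{m-1}(\eta_i-\eta_{i+1})v_i+\eta_mv_m.
\end{equation}
Suppose in particular that $\rho\le2\mu^2$. Take $\eta_i=\rho/(2\mu)\le\mu$ for all $i$, and put $q_0=a+\eta+\lambda$ and $\chi=\rho/(4\mu)$. Then, for $\sigma=\pm1$,
\begin{equation}\label{ID2}
\begin{gathered}
Bq_0=\chi v_m-b,\qquad \bar x+\sigma q_0\in x_\sigma+Z,\\
\|\bar x+\sigma q_0-x_1\|^2\le r^2+4L^2r^2+(2m+1)\mu^2.
\end{gathered}
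\end{equation}

The following lemma adapts the resisting oracle of Nemirovsky \cite{N92} (see also \cite{OX21}) to a chain which can be explored from both ends.

\begin{Lemma}\label{LM1}
Let $n\ge1$, let $U$ and $V$ be orthogonal subspaces of $Z$ of dimensions $2n+1$ and $2n+2$, and let $v\in V$ be a unit vector. Consider chains of length $m=n+1$ with $u_i\in U$ and $v_i\in V$. For every deterministic procedure which adaptively asks for $n$ products $Bq_1,\dots,Bq_n$, there are two such chains, one with $v_m=v$ and one with $v_m=-v$, for which it receives the same answers.
\end{Lemma}

\begin{proof}
Denote the vectors of the chain, in their order, by $e_1,\dots,e_M$, where $M=2n+3$, and put $e_0=g$. There are numbers $\kappa_i$, independent of the chain, such that
\begin{equation}\label{TRI}
Bq=\sum_{i=0}^{M-1}\kappa_i\big(\la e_i,q\ra e_{i+1}-\la e_{i+1},q\ra e_i\big).
\end{equation}
Fix $e_M=v$ and a unit vector $e_1\in V$ orthogonal to it. When $q_k$ has been chosen, we select $e_{k+1}$ and then $e_{M-k}$ in the prescribed subspaces, orthogonal to the vectors already selected and to $q_1,\dots,q_k$. At the end we select $e_{n+2}$ in the same way, orthogonal to all the $q_k$. Each selection imposes at most $2n$ linear conditions in $U$ or $2n+1$ in $V$, so it is possible.

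In the final chain, $q_k$ is orthogonal to $e_{k+1},\dots,e_{M-k}$. By (\ref{TRI}), $Bq_k$ therefore involves only vectors selected up to step $k$, and we can give it as the answer at that step.

Now change the signs of $e_{n+2},\dots,e_M$. In (\ref{TRI}), only the term with $i=n+1$ changes. This term vanishes at every $q_k$, since $q_k\perp e_{n+1},e_{n+2}$. Hence the new chain gives the same answers, and its last vector is $-v$.
\end{proof}

\begin{Theorem}\label{TH5}
Let $N\ge2$ and assume that there is a free subspace of dimension at least $4N+3$. Then
$$\Er_N(R)\ge\frac12\,\omega\left(\frac{LR^2}{4N},\frac R3\right).$$
This remains true if only affine mappings with a skew linear part are allowed.
\end{Theorem}

\begin{proof}
Normalize $L=1$. Let $r=R/3$ and $t=R^2/(4N)$, and let $w_\pm$ be $r$-admissible with $\rho\le t$. Take $\mu^2=t/2$, and take $U$, $V$ and $v$ as in Lemma \ref{LM1} with $n=N$. For a chain with $v_m=\sigma v$, $\sigma=\pm1$, define
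\begin{equation}\label{HARD}
F(x)=\bar s+B(x-\bar x)-\chi v,\qquad x^*=\bar x+\sigma q_0.
\end{equation}
The mapping $F$ is monotone and $1$-Lipschitz. By (\ref{ID2}), we have $F(x^*)=s_\sigma$, $x^*\in x_\sigma+Z$ and
$$\|x^*-x_1\|^2\le\frac{5R^2}9+\frac{(2N+3)R^2}{8N}\le R^2.$$
So $(F,x^*)$ is an instance of radius $R$, and $\varphi(w^*)=\varphi(w_\sigma)$.

An evaluation of $F$ takes one product with $B$, and the other data in $F$ do not depend on the chain. By Lemma \ref{LM1}, a given method returns the same output on an instance with $\sigma=1$ and on one with $\sigma=-1$. On one of them its error is at least $\|\varphi(w_+)-\varphi(w_-)\|/2$. It remains to take the supremum over $w_\pm$.
\end{proof}

\begin{Remark}\label{RM1}
The VIP of (\ref{HARD}) is the optimality system for minimizing $\la\bar s,x\ra$ over $x\in X\cap V^\perp$ subject to $A(x-\bar x)=\chi v$, with a multiplier in $V$. Thus a linear objective and linear equations already produce the worst case, up to constants.
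\end{Remark}

We next allow the points of evaluation and the output to depend measurably on a random seed.

\begin{Theorem}\label{TH6}
Assume that there is a free subspace of infinite dimension. Let $N\ge1$ and
$$0\le\epsilon<\frac12\,\omega\left(\frac{LR^2}{20N},\frac R9\right).$$
Then, for every randomized method with at most $N$ evaluations, there is an instance of radius $R$ on which its error exceeds $\epsilon$ with probability at least $1/3$.
\end{Theorem}

\begin{proof}
Normalize $L=3$. Let $r=R/9$, $t=3R^2/(20N)$ and $\mu^2=t/2$. Choose $r$-admissible $w_\pm$ with $\rho\le t$ and $\|\varphi(w_+)-\varphi(w_-)\|>2\epsilon$. Fix a chain $v_0,u_1,v_1$ of length $1$, with $B$, $q_0$ and $\chi$ as in (\ref{ID2}), and let $W=Z\cap\{v_0,u_1\}^\perp$. Put
$$\vartheta=\frac\mu{2N},\qquad h_i=\chi+\mu+(N+1-i)\vartheta\in(0,2\mu],\quad i=1,\dots,N+1.$$
For orthonormal $d_1,\dots,d_N\in W\cap v_1^\perp$ and $d_{N+1}=\sigma v_1$, define
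\begin{align*}
T(q)&=h_1d_1+\sum_{i=1}^N\max\{\la d_i,q\ra-\vartheta,0\}\,d_{i+1},\\
F_\sigma(\bar x+q)&=\bar s+Bq+P_Wq-T(q).
\end{align*}
The mapping $T$ takes values in $W$ and satisfies $\|T(q)-T(q')\|\le\|P_W(q-q')\|$. Hence $F_\sigma$ is monotone and $3$-Lipschitz. Let $q^*=\sigma q_0+\sum_{i\le N}h_id_i$. Then
$$Bq^*=\sigma(\chi v_1-b),\qquad P_Wq^*-T(q^*)=\sigma(\mu-h_{N+1})v_1=-\sigma\chi v_1.$$
So $x^*=\bar x+q^*\in x_\sigma+Z$ satisfies $F_\sigma(x^*)=s_\sigma$ and
$$\|x^*-x_1\|^2\le37r^2+(4N+3)\mu^2\le\left(\frac{37}{81}+\frac{21}{40}\right)R^2\le R^2.$$

We choose the nonrandom vectors $d_k$ by induction. We answer the $k$th request $\bar x+q_k$ by the formula for $F_\sigma$ with the sum in $T$ restricted to $i<k$. This answer involves only $d_1,\dots,d_k$ and does not involve $\sigma$. Hence the random vectors $q_1,\dots,q_k$ are defined once $d_1,\dots,d_{k-1}$ are fixed. An orthonormal sequence converges weakly to zero, so its inner products with these vectors tend to zero in probability. We can therefore choose $d_k$ such that
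$$\mathrm{Prob}\left(\max_{l\le k}\la d_k,q_l\ra>\vartheta\right)\le\frac1{3N}.$$
With probability at least $2/3$, we then have $\la d_i,q_k\ra\le\vartheta$ for all $k\le i\le N$. On this event our answers are the true values of both $F_+$ and $F_-$. The common output is farther than $\epsilon$ from $\varphi(w_+)$ or from $\varphi(w_-)$, and one of these two cases has probability at least $1/3$.
\end{proof}

We can now characterize finite termination.

\begin{Theorem}\label{TH7}
Assume that there is a free subspace of infinite dimension. Then, for every $R>0$,
$$\frac{LR^2}{4\Delta(R/3)}\le\max\{N^*(R),2\}\le\frac{4LR^2}{\Delta(R)}+2.$$
In particular, $N^*(R)$ is finite for every $R>0$ if and only if $\Delta(r)>0$ for every $r>0$.
\end{Theorem}

\begin{proof}
The upper bound follows from Theorem \ref{TH4}. Suppose that $N=\max\{N^*(R),2\}$ is smaller than the left-hand side. Then $LR^2/(4N)>\Delta(R/3)$, and so $\omega(LR^2/(4N),R/3)>0$. Theorem \ref{TH5} gives $\Er_N(R)>0$, which contradicts $N\ge N^*(R)$.
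\end{proof}

\begin{Remark}
The free subspace cannot be omitted from the lower bounds. Let $X=[0,\ell]\subset\R$, let $D$ consist of the pairs with $|s|\ge\alpha$, where $\alpha>L\ell$, and let $\varphi(x,s)=x$. The sign of $F(x_1)$ determines the solution, although $\Delta(r)=2\alpha\ell$ for $r\ge\alpha/L$ and $\ell$ may be arbitrarily small. These instances are weakly sharp. Thus Theorem \ref{TH7} complements the results of \cite{AAN17,MX14,TVV22} and does not contain them.
\end{Remark}

\begin{Remark}
Describing minimax errors by a two-point modulus of continuity is an idea from statistics; see Donoho and Liu \cite{DL91} and, for stochastic convex optimization, Zhu, Chatterjee, Duchi and Lafferty \cite{ZCDL16}. Their moduli compare two distributions or two objective functions. Here the modulus is computed on the graph of the normal cone alone, and it gives the upper bound without any convexity of $D$ or linearity of $\varphi$.
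\end{Remark}

\subsection{Accelerated Gradient Method}

Let $\Er_N^\nabla(R)$ be defined as $\Er_N(R)$, but only for instances with $F=\nabla f$, where $f$ is convex and has an $L$-Lipschitz gradient on $H$. Let $\omega^\nabla$ be defined as $\omega$, with $\rho$ replaced by
$$\rho^\nabla(w,w'):=\rho(w,w')+\frac1L\|s-s'\|^2.$$
We insert $Q_\gamma$ into the variant of Nesterov's method due to Auslender and Teboulle \cite{AT06}. Let $\gamma_k=k/(2L)$, $\Gamma_k=k(k+1)/(4L)$ and $y_0=\bar y_0=x_1$. For $k\ge1$, let
\begin{equation}\label{AGM}
\begin{aligned}
\xi_k&=(\Gamma_{k-1}\bar y_{k-1}+\gamma_ky_{k-1})/\Gamma_k,\\
(y_k,p_k)&=Q_{\gamma_k}\big(y_{k-1}-\gamma_kF(\xi_k)\big),\\
\bar y_k&=(\Gamma_{k-1}\bar y_{k-1}+\gamma_ky_k)/\Gamma_k.
\end{aligned}
\end{equation}

\begin{Lemma}\label{LM2}
Let $\psi$ be $\varepsilon$-sharp and let $(\nabla f,x^*)$ be an instance of radius $R$ of the above kind. Put $h(x)=f(x)-f(x^*)-\la F(x^*),x-x^*\ra$ and $\hat p_K=\sum_{k\le K}\gamma_kp_k/\Gamma_K$. Then
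$$h(\bar y_K)+\|\hat p_K-\psi(w^*)\|^2\le\varepsilon+\frac{2LR^2}{K^2},\quad\text{for all } K\ge1.$$
\end{Lemma}

\begin{proof}
Let $G_k=\nabla h(\xi_k)=F(\xi_k)-F(x^*)$. We have $\Gamma_k=\Gamma_{k-1}+\gamma_k$, $L\gamma_k^2\le\Gamma_k$ and $\bar y_k-\xi_k=\gamma_k(y_k-y_{k-1})/\Gamma_k$. The Lipschitz continuity of $\nabla h$, the convexity of $h$ and $h(x^*)=0$ give
\begin{align*}
\Gamma_kh(\bar y_k)&\le\Gamma_k\big(h(\xi_k)+\la G_k,\bar y_k-\xi_k\ra\big)+\tfrac12\|y_k-y_{k-1}\|^2\\
&\le\Gamma_{k-1}h(\bar y_{k-1})+\gamma_k\la G_k,y_k-x^*\ra+\tfrac12\|y_k-y_{k-1}\|^2.
\end{align*}
By (\ref{Q}),
$$\gamma_k\left(\|p_k-\psi(w^*)\|^2-\varepsilon\right)\le\la y_{k-1}-y_k-\gamma_kG_k,y_k-x^*\ra.$$
Adding these inequalities, we obtain
\begin{multline*}
\Gamma_kh(\bar y_k)-\Gamma_{k-1}h(\bar y_{k-1})+\gamma_k\left(\|p_k-\psi(w^*)\|^2-\varepsilon\right)\\
\le\tfrac12\|y_{k-1}-x^*\|^2-\tfrac12\|y_k-x^*\|^2.
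\end{multline*}
We sum over $k$, divide by $\Gamma_K\ge K^2/(4L)$ and use the convexity of the squared norm.
\end{proof}

\begin{Theorem}\label{TH8}
Let $N\ge5$. For every quantity $\varphi$ and every $R>0$,
$$\Er_N^\nabla(R)\le2\,\omega^\nabla\left(\frac{648LR^2}{N^2},R\right).$$
If there is a free subspace of dimension at least $8N+3$, then
$$\Er_N^\nabla(R)\ge\frac12\,\omega^\nabla\left(\frac{LR^2}{90N^2},\frac R3\right).$$
\end{Theorem}

\begin{proof}
Let $K=\lfloor(N-1)/2\rfloor\ge\max\{2,N/3\}$. We first run $K$ steps of (\ref{AGM}) with $\psi=0$, $\varepsilon=0$ and $Q_\gamma(z)=(P_X(z),0)$, and evaluate $F(\bar y_K)$. Since $h\ge0$ on $H$, we have $\|\nabla h\|^2\le2Lh$. By Lemma \ref{LM2}, $w^*$ therefore belongs to
$$D'=\{(x,s)\in D:\|x-x_1\|\le R,\ \|s-F(\bar y_K)\|\le2LR/K\}.$$
Let $t=56LR^2/K^2$. Any two elements of $D'$ are $R$-admissible, and if they satisfy $\rho\le t$, then
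$$\rho^\nabla\le\frac{72LR^2}{K^2}\le\frac{648LR^2}{N^2}.$$
So Theorem \ref{TH2} applies on $D'$ with $\omega=\omega^\nabla(648LR^2/N^2,R)$, which we may assume to be finite. We run $K$ steps of (\ref{AGM}) from $x_1$ for the resulting $\psi$. Lemma \ref{LM2} gives $\|\hat p_K-\psi(w^*)\|^2\le t/12+t/28$, and we conclude as in the proof of Theorem \ref{TH4}. The number of evaluations is $2K+1\le N$.

For the lower bound, normalize $L=1$. Let $r=R/3$ and $t=R^2/(90N^2)$, and let $w_\pm$ be $r$-admissible with $\rho+4\|b\|^2\le t$. Take $U$, $V$ and $v$ as in Lemma \ref{LM1} with $n=2N$, so that $m=2N+1$. This time we put
$$\mu=\sqrt{t/m},\qquad\eta_i=\frac{\rho/2+2\beta^2}{\mu}+2(i-1)\mu,\qquad\chi=\frac{\eta_m}2+\mu.$$
By (\ref{ID1}), $A(a+\eta)=\chi v_m-\lambda$. For a chain with $v_m=\sigma v$, define
$$f(x)=\la\bar s,x\ra+\tfrac12\|A(x-\bar x)-\chi v\|^2,\qquad x^*=\bar x+\sigma(a+\eta)\in x_\sigma+Z.$$
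Then $f$ is convex, $\nabla f$ is $1$-Lipschitz and $\nabla f(x^*)=\bar s-\sigma A^*\lambda=s_\sigma$. Since $\beta^2\le4\|b\|^2+\mu^2$, we have $0\le\eta_i\le2t/\mu+2m\mu=4\sqrt{mt}$. Hence
$$\|x^*-x_1\|^2\le r^2+16m^2t\le R^2.$$
Finally, $Aq=P_VBq$ for all $q\in H$, and $A^*q=-Bq$ for all $q\in V$. So an evaluation of $\nabla f$ takes two products with $B$. We conclude by Lemma \ref{LM1}, as in the proof of Theorem \ref{TH5}.
\end{proof}

\begin{Remark}
The two classes differ in what can be decided, and not only in speed. Let $X=\R_+\times\ell^2$ and $x_1=0$. Suppose that the constraint is known to be either inactive, or active with a multiplier at least $\alpha$, and that we ask which is the case. Between the two cases $\rho^\nabla\ge\alpha^2/L$, while $\Delta(r)=0$ for $r\ge\alpha/L$. Hence $O(1+LR/\alpha)$ evaluations suffice for convex minimization, but $N^*(R)=\infty$ for monotone mappings when $R\ge3\alpha/L$.
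\end{Remark}

\subsection{Linear and Semidefinite Programming}

Let $\mathbb S$ be either the space of real symmetric matrices of order $n$ or the space of diagonal ones, with the Frobenius norm. Let $\mathbb S_+$ be its positive semidefinite cone, which in the diagonal case is the orthant $\R^n_+$. Let $Z$ be a Hilbert space and
$$H=\mathbb S\times Z,\qquad X=\mathbb S_+\times Z.$$
We identify $\mathbb S$ with $\mathbb S\times\{0\}$. For example, the program
$$\min\{\la C,Y\ra:\mathcal AY=c,\ Y\in\mathbb S_+\}$$
corresponds to $F(Y,\zeta)=(C-\mathcal A^*\zeta,\mathcal AY-c)$ and $L=\|\mathcal A\|$.

The elements of $\G$ are the pairs $w=((Y,\zeta),(S,0))$ with $Y,S\in\mathbb S_+$ and $YS=0$. For $\delta>0$, let $D_\delta$ consist of those with
$$Y+S/L\succeq\delta I,$$
that is, those which are strictly complementary with margin at least $\delta$. Let $\Pi(w)$ be the orthogonal projector onto the range of $Y$. In the diagonal case, it is the indicator of the support of $Y$.

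For $\tau>0$ and $\gamma=1/L$, we consider the method
\begin{equation}\label{SDP}
\begin{aligned}
y_k^\pm&=P_X\big(x_k-\gamma F(x_k)\pm\tau I\big),\\
y_k&=\frac{y_k^++y_k^-}2,\qquad\Pi_k=\frac{y_k^+-y_k^-}{2\tau},\\
x_{k+1}&=P_X\big(y_k-\gamma(F(y_k)-F(x_k))\big).
\end{aligned}
\end{equation}
Both $y_k^+$ and $y_k^-$ come from one eigenvalue decomposition. The average $y_k$ is a two-point version of the smoothing of Chen and Mangasarian \cite{CM96}, but here $\tau$ stays fixed.

\begin{Theorem}\label{TH9}
Let $D=D_\delta$.
\begin{itemize}
\item[{\rm (a)}] Let $0<\tau\le\delta$. On every instance of radius $R$, the method (\ref{SDP}) satisfies
$$\sum_{k=1}^\infty\|\Pi_k-\Pi(w^*)\|^2\le\frac{R^2}{2\tau^2}.$$
For every $K>2R^2/\tau^2$, the rank of $\Pi(w^*)$ is the number of eigenvalues of $\bar\Pi_K=(\Pi_1+\dots+\Pi_K)/K$ which exceed $1/2$. In the diagonal case, $\Pi(w^*)$ is obtained by rounding $\bar\Pi_K$.

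In particular, for $\tau=\delta$, the rank is found with at most $4R^2/\delta^2+1$ evaluations, and $N$ evaluations give $\Pi(w^*)$ with error at most $R/(\delta\sqrt N)$.
\item[{\rm (b)}] Let $x_1=(\delta I,0)$, $R\ge3\delta$, $N\ge2$ and $\dim Z\ge4N+3$. If $N\le R^2/(4\delta^2)$, then no deterministic method with $N$ evaluations finds the rank on all instances of radius $R$. In the symmetric case with $n\ge2$, the quantity $\Pi$ satisfies
$$\Er_N(R)\ge\min\left\{\frac1{\sqrt2},\frac R{4\delta\sqrt N}\right\}.$$
\end{itemize}
\end{Theorem}

\begin{proof}
(a)\ Let $w=(x,s)\in D_\delta$. The eigenvalues of $Y-\gamma S$ are at least $\delta$ on the range of $Y$ and at most $-\delta$ on its orthogonal complement. Hence
$$P_X(x-\gamma s\pm\tau I)=x\pm\tau\Pi(w).$$
For $z\in H$, define $y\in X$ and $\Pi\in\mathbb S$ by $P_X(z\pm\tau I)=y\pm\tau\Pi$. By (\ref{FNE}),
$$\|y-x\pm\tau(\Pi-\Pi(w))\|^2\le\la y-x\pm\tau(\Pi-\Pi(w)),z-x+\gamma s\ra.$$
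Averaging over the two signs and subtracting $\|y-x\|^2$, we get
$$\tau^2\|\Pi-\Pi(w)\|^2\le\la z-y+\gamma s,y-x\ra.$$
This is (\ref{Q}) with $\varepsilon=0$, $\psi(w)=\tau\sqrt L\,\Pi(w)$ and $p=\tau\sqrt L\,\Pi$. By Theorem \ref{TH1} (b), $\psi$ is $0$-sharp. Thus (\ref{SDP}) is a case of (\ref{FBF}). Theorem \ref{TH3} gives the bound for the sum, as well as
$$\|\bar\Pi_K-\Pi(w^*)\|\le\frac R{\tau\sqrt{2K}}.$$
For $K>2R^2/\tau^2$, this is less than $1/2$. So the ordered eigenvalues, and also the entries, of $\bar\Pi_K$ differ by less than $1/2$ from those of $\Pi(w^*)$. The last assertions follow because $\bar\Pi_K$ takes $2K-1$ evaluations.

(b)\ For a projector $\Pi\in\mathbb S$ of rank at least $n-1$, let
$$w_\Pi=\big((\delta\Pi,0),(L\delta(I-\Pi),0)\big)\in D_\delta.$$
Any two such pairs are $(R/3)$-admissible, and
$$\rho(w_\Pi,w_{\Pi'})=L\delta^2\|\Pi-\Pi'\|^2.$$
For $\Pi=I$ and $\Pi'$ of rank $n-1$, this equals $L\delta^2$. For symmetric $\Pi$ and $\Pi'$ of rank $n-1\ge1$, the distance $\|\Pi-\Pi'\|$ takes every value in $[0,\sqrt2]$. Since $Z$ is free, both assertions follow from Theorem \ref{TH5}.
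\end{proof}

\begin{Remark}
By Remark \ref{RM1}, the instances in (b) are linear or semidefinite programs with free variables. If $\delta$ is unknown in (a), we may fix $K$ and take $\tau=2R/\sqrt K$. The answer is then correct whenever $K\ge4R^2/\delta^2$. Every solvable linear program has a strictly complementary solution \cite{GT56}, so (a) always applies to it for some $\delta$ and gives its optimal partition. If the primal and dual solutions are unique, this is the optimal basis, and two linear systems give the exact solutions.
\end{Remark}

\begin{Remark}
The identification bound of Lu and Yang \cite{LY23} contains the sharpness constant of a system of linear inequalities, and that of Xiong \cite{X24} depends on the optimal simplex tableau. D\'{\i}az et al.\ \cite{DILY26} obtain a bound of order $\max\{1,\alpha^{-2}\}R^2/\delta^2$, where $\alpha$ is a modulus of metric subregularity. These results concern standard methods. They allow a degenerate limit point, measure the margin at that point, and may be smaller than ours on well conditioned problems. Theorem \ref{TH9} needs a strictly complementary solution, but it contains no conditioning constant and covers the semidefinite cone. In this respect it is a first-order counterpart of the finite termination theorem of Ye \cite{Y92} for interior point methods.

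The change in the projection step is needed. Let $X=\R_+\times\R$, $x_1=(0,-1)$ and $F(Y,\zeta)=\epsilon(-\zeta,Y-1)$ with $0<\epsilon\le1$. The solution is $(1,0)$, and we may take $L=\delta=1$ and $R=\sqrt2$. With a fixed step size $\gamma$, the proximal point, gradient projection and extragradient methods all give $x_{k+1}=(0,-1+k\gamma\epsilon)$ for $k\le1/(\gamma\epsilon)$. So they stay on the wrong face for an arbitrarily long time as $\epsilon\to0$.
\end{Remark}


\end{document}
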